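# Strong Convergence of General Inertial Mann Algorithms with Prescribed Nonnegative Inertia: Counterexamples and a Sharp Threshold for the Extrapolated Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified general inertial Mann algorithm of Gebregiorgis, Kumam and Seangwattana evaluates a nonexpansive mapping at $z_n=t_n+\gamma_n(t_n-t_{n-1})$. We allow arbitrary convex weights and arbitrary nonnegative inertial sequences, all fixed in advance, in an infinite-dimensional Hilbert space. For every such choice we construct a firmly nonexpansive mapping with a fixed point for which either $\{z_n\}$ is unbounded or $\{t_n\}$ does not converge strongly to a fixed point. We then prove that, given $\{\gamma_n\}$, the other parameters can be chosen so that $\{z_n\}$ converges strongly to a fixed point of every nonexpansive mapping having one if and only if $\sum_n1/(1+\gamma_n)<\infty$. As applications, strong convergence can fail for the heavy ball method with any prescribed nonnegative parameters, for Halpern's iteration with any prescribed infinite set of restarts, and for the Fast Krasnosel'skiĭ–Mann algorithm with any $\alpha>2$.

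*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26, 90C25.

*Key words and phrases.* inertial Mann algorithm, strong convergence, counterexample, Halpern iteration, common fixed point.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. A mapping $S:\mathcal H\to\mathcal H$ is nonexpansive when
$$\|Sx-Sy\|\le\|x-y\|\qquad(x,y\in\mathcal H),$$
and $F(S)$ denotes its set of fixed points.

The classical way to approximate a point of $F(S)$ is Mann's iteration [17],
$$t_{n+1}=(1-c_n)t_n+c_nSt_n. \tag{1.1}$$
Dong, Cho and Rassias [9] equipped it with separate extrapolations inside and outside $S$; see also [8]. Gebregiorgis, Kumam and Seangwattana [11] added a third one:
$$\begin{cases}w_n=t_n+\theta_n(t_n-t_{n-1}),\\ y_n=t_n+\phi_n(t_n-t_{n-1}),\\ z_n=t_n+\gamma_n(t_n-t_{n-1}),\\ t_{n+1}=a_nw_n+b_ny_n+c_nSz_n,\end{cases} \tag{1.2}$$
where $a_n,b_n,c_n\ge0$ and $a_n+b_n+c_n=1$. Their theorem on (1.2) concerns weak convergence, for inertial parameters in $[0,1)$ that satisfy further conditions. For strong convergence they pass to a different algorithm, built on the viscosity step [18]
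$$t_{n+1}=\delta_n\varphi(t_n)+(1-\delta_n)St_n \tag{1.3}$$
with a contraction $\varphi$. A constant $\varphi$ gives Halpern's iteration [14]. We ask whether this change of algorithm is needed, or whether some parameters in (1.2), however large or irregular, already give strong convergence.

Genel and Lindenstrauss [12] showed that (1.1) with $c_n=1/2$ need not converge strongly. Similar examples are known for subgradient flows [3], the proximal point algorithm [13], projection methods [5, 15], gradient projection [21], and Cesàro means of firmly nonexpansive iterates [6]. The closest work we know is the recent preprint [10], which shows that FISTA need not converge strongly. FISTA has the form (1.2) with $c_n=1$ and $\gamma_n<1$, and we claim no novelty for that case. Here the weights are arbitrary, and the three inertial sequences are independent and may be unbounded.

We prove two results for nonnegative parameters chosen independently of $S$, when $\mathcal H$ is infinite-dimensional.

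1. No choice of parameters guarantees both that $\{t_n\}$ converges strongly to a fixed point and that $\{z_n\}$ is bounded. In particular, no choice with bounded $\{\gamma_n\}$ guarantees strong convergence of $\{t_n\}$ to a fixed point.
2. Given $\{\gamma_n\}$, some choice of the other parameters guarantees strong convergence of $\{z_n\}$ to a fixed point if and only if
$$\sum_{n=1}^\infty\frac1{1+\gamma_n}<\infty. \tag{1.4}$$

Thus $\gamma_n=n\log^2n$ can replace the viscosity term, while $\gamma_n=n\log n$ cannot.

The main work is the counterexample. It follows a slowly shrinking spiral, as in [12, 15], on widely separated time scales, as in [3]. One-sided penalties installed one after another also appear in finite-horizon lower bounds such as [16]. To handle arbitrary inertia we use a Sturm-type comparison, which bounds the overshoot caused by each penalty.

The sufficiency of (1.4) comes from recognizing a case of (1.2) as Halpern's iteration with a moving anchor. After that the argument is standard [2, 19]. Moving anchors occur in [1], and other links between anchoring and momentum are given in [20].

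Section 2 collects the tools. Section 3 contains the counterexample and the threshold. Section 4 applies them to three other families of methods, and Section 5 states what remains open.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $P_C$ for the projection onto a nonempty closed convex set $C$.

**Definition 2.1.** A sequence $\{S_n\}$ of nonexpansive mappings with $\Gamma=\bigcap_nF(S_n)\neq\emptyset$ satisfies *condition (Z)* if $\Gamma$ contains all weak cluster points of every bounded sequence $\{x_n\}$ with $x_n-S_nx_n\to0$.

A constant sequence satisfies (Z), by the demiclosedness principle [4]. Condition (Z) also applies along subsequences, since the missing terms can be filled with a point of $\Gamma$.

**Definition 2.2.** A *constraint* is a triple $(\epsilon_i,\nu_i,\beta_i)$ consisting of a weight $\epsilon_i>0$, a unit normal $\nu_i\in\mathcal H$ and a real number $\beta_i$. Its half-space is $C_i=\{x:\langle\nu_i,x\rangle\ge\beta_i\}$. For a finite or countable list of constraints, consider
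$$Sx=x+\sum_i\epsilon_i\big(\beta_i-\langle\nu_i,x\rangle\big)_+\nu_i=x+\sum_i\epsilon_i(P_{C_i}x-x). \tag{2.5}$$
We call $S$ a *half-space average* if $\sum_i\epsilon_i\le1$ and $\bigcap_iC_i\ne\emptyset$.

A half-space average is a convex combination of the identity and projections, so it is firmly nonexpansive. Moreover $S=I-\nabla g_S$, where
$$g_S=\tfrac12\sum_i\epsilon_i\operatorname{dist}(\cdot,C_i)^2$$
is convex and $\nabla g_S$ is Lipschitz with constant $\sum_i\epsilon_i$. Hence $F(S)=\operatorname{argmin}g_S=\bigcap_iC_i$.

**Lemma 2.1** ([19]). *Let $A_n\ge0$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $A_{n+1}\le(1-\delta_n)A_n+\delta_nB_n$. Suppose that $\limsup_kB_{n_k}\le0$ along every subsequence with $\liminf_k(A_{n_k+1}-A_{n_k})\ge0$. Then $A_n\to0$.*

**Lemma 2.2.** *Let $u_{n+1}=(1-\mu_n)u_n+\mu_nz_{n+1}$, where $\mu_n\in[0,1]$ and $\sum\mu_n=\infty$. If $z_n\to q$, then $u_n\to q$.*

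*Proof.* For $n\ge N$,
$$\|u_{n+1}-q\|\le\|u_N-q\|\prod_{k=N}^n(1-\mu_k)+\sup_{k>N}\|z_k-q\|.$$
Let $n\to\infty$ and then $N\to\infty$. □

The next lemma gives a spiral of the kind used in [6, 12, 15]. We include the computation because we need a strict margin.

**Lemma 2.3.** *If $\dim\mathcal H=\infty$, there is a sequence $\{\xi_j\}_{j\ge0}$ with $\xi_j\rightharpoonup0$ and $e^{-\pi^2/3}\le\|\xi_j\|\le1$ that has the following property. For each $j\ge1$ we have $\xi_j-\xi_{j-1}=L_je_j$ with $L_j>0$ and $\|e_j\|=1$, and there is $\chi_j>0$ such that*
$$\langle e_j,\xi_k-\xi_j\rangle\ge\chi_j\qquad\text{for all }k>j. \tag{2.6}$$
*In particular, $\langle e_j,e_{j+1}\rangle>0$.*

*Proof.* It suffices to work in $L^2(\mathbb R)$. The functions $\psi_\tau(s)=(4/\pi)^{1/4}e^{-2(s-\tau)^2}$ satisfy $\langle\psi_\tau,\psi_{\tau'}\rangle=e^{-(\tau-\tau')^2}$, and $\psi_\tau\rightharpoonup0$ as $\tau\to\infty$. Put
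$$H_j=\sum_{i=1}^j\frac1i,\qquad \rho_j=\exp\Big(-2\sum_{i=1}^j\frac1{i^2}\Big),\qquad \xi_j=\rho_j\psi_{H_j}.$$
For $k\ge j\ge1$ and $\Delta=H_k-H_j$,
$$\langle\xi_j-\xi_{j-1},\xi_k\rangle=\rho_j\rho_ke^{-\Delta^2}\big(1-e^{1/j^2-2\Delta/j}\big).$$
This is negative for $k=j$. It is nonnegative for $k>j$, because then $2\Delta\ge2/(j+1)\ge1/j$. So (2.6) holds with $\chi_j=\rho_j^2(e^{1/j^2}-1)/L_j$. □

## 3. Main results

### 3.1. A Counterexample for Every Choice of Nonnegative Parameters

We work with a scheme slightly wider than (1.2), which will also cover the methods of Section 4.

---

**Algorithm A: Inertial scheme with prescribed nonnegative parameters**

**Initialization:** Set $t_1=d_1=0$. Fix sequences $\Omega_n,c_n,\gamma_n,\kappa_n\ge0$ with $c_n\gamma_n\le\Omega_n$.

**Iterative step:** For $n\ge1$, compute
$$\begin{cases}z_n=t_n+\gamma_nd_n,\\ d_{n+1}=\Omega_nd_n+c_n(Sz_n-z_n),\\ t_{n+1}=t_n+\kappa_nd_{n+1}.\end{cases} \tag{3.7}$$

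---

Iteration (1.2) with $t_0=t_1=0$ and $\theta_n,\phi_n,\gamma_n\ge0$ is the case
$$\kappa_n=1,\qquad \Omega_n=a_n\theta_n+b_n\phi_n+c_n\gamma_n. \tag{3.8}$$

**Theorem 3.1.** *Let $\dim\mathcal H=\infty$ and $\bar\epsilon\in(0,1]$. For every choice of the parameters of Algorithm A, there is a half-space average $S$ of total weight at most $\bar\epsilon$ for which either $\{z_n\}$ is unbounded or $\{t_n\}$ does not converge strongly to a point of $F(S)$.*

The proof adds constraints one at a time, with rapidly decreasing weights. Each new constraint moves the limit of the iteration a short distance along its normal. Repeating this, we steer the orbit along the spiral of Lemma 2.3. Since $d_1=0$, we may and do assume that $\Omega_1=\gamma_1=0$.

**Scalar responses.** An *input* is a sequence $f=\{f_n\}\subset[0,\infty)$ with $f_n=0$ whenever $c_n=0$. Define
$$v_1[f]=x_1[f]=0,\qquad v_{n+1}[f]=\Omega_nv_n[f]+f_n,\qquad x_{n+1}[f]=x_n[f]+\kappa_nv_{n+1}[f],$$
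and put $\hat x_n[f]=x_n[f]+\gamma_nv_n[f]$. All three quantities are linear forms in $f_1,\dots,f_{n-1}$ with nonnegative coefficients. We have $0\le x_n[f]\le\hat x_n[f]$, and $x_n[f]$ is nondecreasing in $n$, with limit $x_\infty[f]\in[0,\infty]$. We write $f^{<N}$ for $f$ with all terms of index at least $N$ replaced by zero.

If $S$ is given by (2.5), then
$$t_n=\sum_ix_n[f^i]\nu_i,\qquad d_n=\sum_iv_n[f^i]\nu_i,\qquad z_n=\sum_i\hat x_n[f^i]\nu_i, \tag{3.9}$$
where $f^i_n=\epsilon_ic_n(\beta_i-\langle\nu_i,z_n\rangle)_+$ is the input of constraint $i$. For a single constraint $(\epsilon,\nu,1)$ this is the *test input* $F^\epsilon$, defined recursively by
$$F^\epsilon_n=\epsilon c_n\big(1-\hat x_n[F^\epsilon]\big)_+.$$

The substantial case of the theorem is the one in which these tests behave well:

**(T)** There are $M\ge1$ and $\epsilon_0\in(0,1]$ such that $x_\infty[F^\epsilon]\ge1$ and $\sup_n\hat x_n[F^\epsilon]\le M$ for all $\epsilon\in(0,\epsilon_0]$.

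In Lemmas 3.1–3.4 we assume (T) and put $K=M+1$.

**Lemma 3.1.**

(a) *If an input $f$ has finite support, then $x_n[f]$ and $\hat x_n[f]$ converge to the same finite limit.*

(b) *Suppose that $\Omega_n>0$ for all $n\ge n_0$, and put $\pi_n=\prod_{k=n_0}^{n-1}\Omega_k$. For every input $f$, the ratio $v_n[f]/\pi_n$ is nondecreasing for $n\ge n_0$; call its limit $W[f]\in[0,\infty]$. If inputs $f^\epsilon$ satisfy $f^\epsilon_n\to0$ for each $n$ and $\liminf x_\infty[f^\epsilon]>0$ as $\epsilon\to0$, then $W[f^\epsilon]\to\infty$.*

*Proof.* Since $F^\epsilon_n\le\epsilon c_n$, we have $\hat x_k[F^\epsilon]\to0$ as $\epsilon\to0$ for each $k$. Thus $F_k^\epsilon>0$ for small $\epsilon$ whenever $c_k>0$. A finitely supported input $f$ is therefore dominated by a multiple of some $F^\epsilon$ with $\epsilon\le\epsilon_0$, and so $x_\infty[f]<\infty$. If $\Omega_n=0$ for infinitely many $n$, then $v_n[f]=0$ eventually, and (a) follows.

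Now assume the hypothesis of (b). Monotonicity of $v_n[f]/\pi_n$ follows from the recursion. Infinitely many $c_k$ are positive, since otherwise $x_\infty[F^\epsilon]\le\epsilon x_\infty[\{c_n\}]\to0$, contrary to (T). Take $k\ge n_0$ with $c_k>0$. The unit input at $k$ has $v_n=\pi_n/\pi_{k+1}$ for $n>k$, so $\sum_n\kappa_n\pi_{n+1}<\infty$.

If $W[f]<\infty$ and $N\ge n_0$, then
$$x_\infty[f]\le x_N[f]+W[f]\sum_{n\ge N}\kappa_n\pi_{n+1}.$$
Suppose that $W[f^\epsilon]$ stayed bounded along a sequence $\epsilon\to0$. Letting $\epsilon\to0$ and then $N\to\infty$ would give $x_\infty[f^\epsilon]\to0$ along that sequence. This proves (b).

Finally, $\gamma_nv_n[F^\epsilon]\le M$ gives $\limsup_n\gamma_n\pi_n\le M/W[F^\epsilon]$. By (b), $\gamma_n\pi_n\to0$. For finitely supported $f$, the sequence $v_n[f]$ is eventually a constant multiple of $\pi_n$, and (a) follows. □

By (a), the response to a unit input is bounded. Consequently, for fixed $N$,
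$$\hat x_n[f^{<N}]\ \text{ is continuous in }(f_1,\dots,f_{N-1}),\text{ uniformly in }n. \tag{3.10}$$

A *system* is a finite nonempty list of constraints with weights at most $\epsilon_0$. Its orbit is the one generated by (2.5) and (3.7). For one of its constraints $(\epsilon,\nu,\beta)$, with input $f$, put
$$r_n=\beta-\langle\nu,t_n\rangle,\qquad s_n=\langle\nu,d_n\rangle,\qquad R_n=1-x_n[F^\epsilon],\qquad V_n=v_n[F^\epsilon].$$
Thus $r_n$ and $s_n$ are the gap and the speed relative to this constraint, and $R_n$ and $V_n$ are the same quantities in the test. For $\lambda>0$, we say that the constraint is *$\lambda$-controlled at $N$* if
$$0<r_N<\lambda R_N,\qquad\big(\Omega_N=0\ \text{ or }\ s_N>\lambda V_N\big),\qquad\sup_n\hat x_n[f^{<N}]<\lambda. \tag{3.11}$$

The key lemma says that a controlled input stays below $\lambda F^\epsilon$ as long as no other constraint pushes against it.

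**Lemma 3.2.** *Let the constraint $(\epsilon,\nu,\beta)$ be $\lambda$-controlled at $N$, and let $n\ge N$. Suppose that $\langle\nu_i,\nu\rangle f^i_k\ge0$ for all $i$ and all $N\le k<n$. Then*
$$f_k\le\lambda F^\epsilon_k\quad(N\le k\le n),\qquad\hat x_n[f]\le K\lambda,\qquad(r_n)_+\le\lambda(R_n)_+,$$
*and $s_n\ge0$ if $n>N$.*

*Proof.* We have $f_k=\epsilon c_k(r_k-\gamma_ks_k)_+$ and, for $N\le k<n$,
$$s_{k+1}\ge\Omega_ks_k+f_k,\qquad r_{k+1}=r_k-\kappa_ks_{k+1}.$$
The test quantities $F^\epsilon_k,R_k,V_k$ satisfy the same relations with equality. Since $\epsilon c_k\gamma_k\le\Omega_k$, the function
$$\Psi_k(q)=\Omega_kq+\epsilon c_k(1-\gamma_kq)_+=\max\{\Omega_kq,\ (\Omega_k-\epsilon c_k\gamma_k)q+\epsilon c_k\}$$
is nondecreasing on $\mathbb R$. If $\Omega_k=0$, then $c_k\gamma_k=0$ and $\Psi_k$ is constant.

We show by induction that for each $k\in[N,n]$ one of the following holds:

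- (I) $r_k\le0\le s_k$;
- (II) $0<r_k\le\lambda R_k$, and either $s_k/r_k\ge V_k/R_k$, or $k=N$ and $\Omega_N=0$.

By (3.11), (II) holds at $k=N$. In case (I) we have $f_k=0$, and (I) persists at $k+1$ if $k<n$. In case (II),
$$f_k=\epsilon r_k\Big(c_k-c_k\gamma_k\frac{s_k}{r_k}\Big)_+\le\epsilon\lambda R_k\Big(c_k-c_k\gamma_k\frac{V_k}{R_k}\Big)_+=\lambda F_k^\epsilon.$$
If moreover $k<n$, then
$$\frac{s_{k+1}}{r_k}\ge\Psi_k\Big(\frac{s_k}{r_k}\Big)\ge\Psi_k\Big(\frac{V_k}{R_k}\Big)=\frac{V_{k+1}}{R_k}\ge0,\qquad\text{and hence}\qquad\frac{r_{k+1}}{r_k}\le\frac{R_{k+1}}{R_k}. \tag{3.12}$$
If $r_{k+1}\le0$, then (I) holds at $k+1$. Otherwise $0<r_{k+1}\le\lambda R_{k+1}$, and dividing the first inequality in (3.12) by the second gives $s_{k+1}/r_{k+1}\ge V_{k+1}/R_{k+1}$. This completes the induction.

It remains to note that $\hat x_n[f]\le\hat x_n[f^{<N}]+\lambda\hat x_n[F^\epsilon]\le K\lambda$. □

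We say that a system with $m$ constraints is *$\lambda$-settled at $p$* if $t_n\to p$ and the following conditions hold.

- **(S1)** $p\in C_m$, and $p+[0,K\lambda]\nu_m\subset\operatorname{int}C_i$ for all $i<m$.
- **(S2)** The input $f^i$ has finite support for all $i<m$.
- **(S3)** For some $N_0$, constraint $m$ is $\lambda$-controlled at $N_0$, and $z_n\in\operatorname{int}C_i$ whenever $n\ge N_0$ and $\langle\nu_i,\nu_m\rangle<0$.

For such a system all $x_\infty[f^i]$ are finite, by Lemmas 3.1 and 3.2, and $p=\sum_ix_\infty[f^i]\nu_i$. A unit vector $\nu$ is *admissible* for the system if $\langle\nu,\nu_m\rangle>0$ and there are infinitely many $n$ with $\Omega_n=0$ or $\langle\nu,d_n\rangle>0$.

**Lemma 3.3.** *Let a system with $m$ constraints be $\lambda$-settled at $p$, let $\nu$ be admissible, and let $h>0$ satisfy*
$$Q:=p+[0,K\lambda]\nu_m+[0,4Kh]\nu\subset\operatorname{int}C_i\qquad\text{for all }i<m. \tag{3.13}$$
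*Append the half-space $C_{m+1}=\{x:\langle\nu,x-p\rangle\ge h\}$ with weight $\epsilon$. For all sufficiently small $\epsilon$, the new system is $2h$-settled at a point $\tilde p$, and*
$$\operatorname{dist}\big(\tilde p,\ p+[h,2Kh]\nu\big)\to0\qquad(\epsilon\to0). \tag{3.14}$$
*Moreover, any given unit vector $\omega$ with $\langle\omega,\nu\rangle>0$ and $\langle\omega,\nu_m\rangle\ge0$ is admissible for the new system when $\epsilon$ is sufficiently small.*

*Proof.* Tildes refer to the new system. For each fixed $n$, as $\epsilon\to0$, the quantities $\tilde t_n,\tilde d_n,\tilde z_n$ and $\tilde f^i_n$ $(i\le m)$ tend to their old values, and $\tilde f^{m+1}_n\to0$.

*Step 1: a starting time.* Choose $\sigma>0$ so that the closed $\sigma$-neighborhood $Q_\sigma$ of $Q$ lies in $\operatorname{int}C_i$ for all $i<m$. By (S2), Lemma 3.1(a) and admissibility, we can fix $N>N_0$ such that:

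- $f^i=(f^i)^{<N}$ for $i<m$;
- $\|t_N-p\|<h/2$;
- $\Omega_N=0$ or $\langle\nu,d_N\rangle>0$;
- $\big\|\sum_{i<m}\hat x_n[f^i]\nu_i+x_N[f^m]\nu_m-p\big\|\le\sigma/2$ for all $n\ge N$.

The inequalities in (3.11) are strict, and $x_N[F^\epsilon]$ and $v_N[F^\epsilon]$ tend to $0$ with $\epsilon$. Using (3.10), we obtain the following for all small $\epsilon$.

(i) Constraint $m$ is still $\lambda$-controlled at $N_0$. Also $\tilde f^i_k=0$ whenever $N_0\le k<N$ and $\langle\nu_i,\nu_m\rangle<0$.

(ii) Constraint $m+1$ is $2h$-controlled at $N$.

(iii) $\big\|\sum_{i<m}\hat x_n[(\tilde f^i)^{<N}]\nu_i+x_N[\tilde f^m]\nu_m-p\big\|\le\sigma$ for all $n\ge N$.

*Step 2: the constraints $i<m$ stay inactive.* We claim that $\tilde z_n\in Q_\sigma$ for all $n\ge N$. Let $n\ge N$, and suppose that $\tilde z_k\in Q_\sigma$ for $N\le k<n$. Then $\tilde f^i_k=0$ for these $k$ and all $i<m$. Since $\langle\nu,\nu_m\rangle>0$, Lemma 3.2 applies to constraint $m$ from time $N_0$, and to constraint $m+1$ from time $N$. It gives
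$$0\le\hat x_n[\tilde f^m]-x_N[\tilde f^m]\le K\lambda,\qquad0\le\hat x_n[\tilde f^{m+1}]\le2Kh.$$
Together with (3.9) and (iii), this shows that $\tilde z_n\in Q_\sigma$, proving the claim.

Hence $\tilde f^i=(\tilde f^i)^{<N}$ for $i<m$, and both applications of Lemma 3.2 are valid for every $n\ge N$.

*Step 3: the new limit.* By Step 2, $\tilde t_n$ converges to $\tilde p=\sum_{i\le m+1}x_\infty[\tilde f^i]\nu_i$. For $i<m$, (3.10) and Lemma 3.1(a) give $x_\infty[\tilde f^i]\to x_\infty[f^i]$ as $\epsilon\to0$.

The same holds for $i=m$, by dominated convergence. Indeed, $x_\infty[f]$ is a series in the $f_k$ with fixed nonnegative coefficients. For $k\ge N_0$ we have $\tilde f^m_k\le\lambda F^{\epsilon_m}_k$, a bound independent of $\epsilon$, and $x_\infty[F^{\epsilon_m}]\le M$. Therefore
$$\tilde p=p+\ell\nu+o(1),\qquad\ell:=x_\infty[\tilde f^{m+1}]\le2Kh.$$
For constraint $m+1$, Lemma 3.2 and (T) give $(r_n)_+\le2h(R_n)_+\to0$. So $\tilde p\in C_{m+1}$ and $\ell\ge h-o(1)$. This proves (3.14).

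*Step 4: the new system is settled.* The segment $\tilde p+[0,2Kh]\nu$ lies within distance $o(1)$ of $p+[h,4Kh]\nu$. The latter is a compact subset of $\operatorname{int}C_i$ for every $i\le m$. For $i<m$ this follows from (3.13), and for $i=m$ from $p\in C_m$ and $\langle\nu,\nu_m\rangle>0$. So (S1) holds for small $\epsilon$.

In particular $\tilde t_n\in C_m$ for large $n$. Lemma 3.2 gives $\langle\nu_m,\tilde d_n\rangle\ge0$, so also $\tilde z_n\in C_m$ for large $n$. Thus $\tilde f^m$ has finite support, and (S2) holds. Condition (S3) holds at time $N$, by (ii) and Step 2.

*Step 5: admissibility.* If $\Omega_n=0$ infinitely often, there is nothing to prove. Otherwise, in the notation of Lemma 3.1(b), the inequality $\langle\omega,\nu_m\rangle\ge0$ gives
$$\liminf_{n\to\infty}\frac{\langle\omega,\tilde d_n\rangle}{\pi_n}\ge\langle\omega,\nu\rangle W[\tilde f^{m+1}]-\sum_{i<m}W[\tilde f^i].$$
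The sum stays bounded as $\epsilon\to0$, because those inputs are supported in $[1,N)$ and converge. The first term tends to infinity, by Lemma 3.1(b) and Step 3. So the right side is positive for small $\epsilon$. □

**Lemma 3.4.** *Let a system with $m$ constraints be $\lambda$-settled at $p$, and let $\nu$ be admissible. Let $L>0$ satisfy $p+L\nu\in\operatorname{int}C_i$ for all $i<m$. Let $\omega$ be a unit vector with $\langle\omega,\nu\rangle>0$, and let $\eta>0$. Then one can append finitely many constraints with normal $\nu$ and total weight less than $\eta$ so that the resulting system is settled at a point $p'$ with $\|p'-p-L\nu\|<\eta$, and $\omega$ is admissible for it.*

*Proof.* The segment $J=p+[0,L]\nu$ lies in the open convex set $U=\bigcap_{i<m}\operatorname{int}C_i$, where $U=\mathcal H$ if $m=1$. Choose $h>0$ so small that (3.13) holds, the closed $7Kh$-neighborhood of $J$ lies in $U$, and $3Kh<\min\{\eta,L\}$.

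Apply Lemma 3.3 repeatedly with these $\nu$ and $h$, starting from $q_0=p$. In application $k$, take the weight below $2^{-k}\eta$ and so small that the new limit $q_k$ satisfies
$$\|q_k-q_{k-1}-\ell_k\nu\|<2^{-k}h\qquad\text{for some }\ell_k\in[h,2Kh].$$
Require also that $\nu$ remain admissible and, when $k\ge2$, that $\omega$ be admissible. Stop at the first $k$ with $\ell_1+\dots+\ell_k\ge L$. Then $k\ge2$, and
$$\|q_k-p-L\nu\|\le2Kh+h<\eta.$$

It remains to check (3.13) in each application $k\ge2$. There $Q=q_{k-1}+[0,6Kh]\nu$, which lies within distance $7Kh$ of $J$ and hence in $U$. Every other half-space to be checked has normal $\nu_m$ or $\nu$, and contains $q_{k-1}$ in its interior by (S1). So it contains $Q$ in its interior as well. □

*Proof of Theorem 3.1.*

**Case 1: (T) fails.** For every $j\ge1$ there is $\epsilon_j\in(0,2^{-j}\bar\epsilon]$ such that
$$x_\infty[F^{\epsilon_j}]<1\qquad\text{or}\qquad\sup_n\hat x_n[F^{\epsilon_j}]>4^j.$$
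If the first alternative occurs for some $j$, take a single constraint $(\epsilon_j,\nu,1)$. Then $t_n$ converges to a point outside $F(S)$.

Otherwise take the constraints $(\epsilon_j,\nu_j,2^{-j})$ with orthonormal $\nu_j$. Their half-spaces all contain $\sum_j2^{-j}\nu_j$. The coordinates decouple, and $\langle\nu_j,z_n\rangle=2^{-j}\hat x_n[F^{\epsilon_j}]$. Hence $\{z_n\}$ is unbounded.

**Case 2: (T) holds.** Take $\xi_j,e_j,L_j,\chi_j$ from Lemma 2.3. We construct systems $\mathcal A_1\subset\mathcal A_2\subset\cdots$ such that $\mathcal A_j$ is settled at a point $p_j$, the constraints introduced at stage $j$ have normal $e_j$, and $e_{j+1}$ is admissible for $\mathcal A_j$.

Let $\mathcal A_1$ consist of one constraint $(\epsilon,e_1,1)$ with $\epsilon\le\min\{\epsilon_0,\bar\epsilon/2\}$. Since $\Omega_1=0$, it is $2$-controlled at time $1$. By (T), $\mathcal A_1$ is $2$-settled at $p_1=x_\infty[F^\epsilon]e_1$. For small $\epsilon$ the vector $e_2$ is admissible: either $\Omega_n=0$ infinitely often, or $W[F^\epsilon]>0$ by Lemma 3.1(b).

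Suppose that $\mathcal A_j$ has been built, and let $S^{(j)}$ be its mapping. Choose $n_j\ge j$ at which its orbit satisfies
$$\|t_{n_j}-p_j\|<1/j. \tag{3.15}$$
Choose $\eta_j\in(0,\chi_j/2)$, with $\eta_1\le\bar\epsilon/4$ and $\eta_j\le\eta_{j-1}/2$ for $j\ge2$. Take it so small that (3.15) also holds for the orbit of every mapping $T$ satisfying
$$\|Tx-S^{(j)}x\|\le2\eta_j(M+3+\|x\|)\qquad(x\in\mathcal H). \tag{3.16}$$
This is possible because $S^{(j)}$ is Lipschitz and only finitely many steps are involved.

Now apply Lemma 3.4 with $\nu=e_{j+1}$, $L=L_{j+1}$, $\omega=e_{j+2}$ and $\eta=\eta_j$. It produces $\mathcal A_{j+1}$ and $p_{j+1}$ with
$$\|(p_{j+1}-\xi_{j+1})-(p_j-\xi_j)\|<\eta_j. \tag{3.17}$$
To verify the hypothesis of that lemma, consider a half-space introduced at stage $i\le j$. It has normal $e_i$ and contains $p_i$, by (S1). By (2.6) and the earlier instances of (3.17),
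$$\langle e_i,\ p_j+L_{j+1}e_{j+1}-p_i\rangle\ge\langle e_i,\xi_{j+1}-\xi_i\rangle-\sum_{l=i}^{j-1}\eta_l\ge\chi_i-2\eta_i>0.$$
So this half-space contains $p_j+L_{j+1}e_{j+1}$ in its interior, as required.

By (3.17), $p_j-\xi_j$ converges strongly to some $\bar p$. Thus $p_j\rightharpoonup\bar p$, while $\{p_j\}$ does not converge strongly. Each half-space contains $p_j$ for all large $j$, by (S1), and therefore contains $\bar p$. The total weight is at most $\bar\epsilon/2+2\eta_1\le\bar\epsilon$. Hence $\bigcup_j\mathcal A_j$ defines a half-space average $S$.

Finally, $\|p_j\|\le\|p_1\|+\|\xi_j-\xi_1\|+2\eta_1\le M+3$, so every $\beta_i$ is at most $M+3$. The constraints added after stage $j$ have total weight at most $2\eta_j$. Therefore $T=S$ satisfies (3.16) for every $j$, and the orbit of $S$ satisfies (3.15) for every $j$. Consequently $\{t_n\}$ does not converge strongly. □

**Corollary 3.1.** *Let $\dim\mathcal H=\infty$. Fix any convex weights and nonnegative inertial sequences in (1.2), with $\{\gamma_n\}$ bounded. Then there is a half-space average $S$ for which $\{t_n\}$, started at $t_0=t_1=0$, does not converge strongly to a fixed point.*

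*Proof.* If $\{t_n\}$ converges and $\{\gamma_n\}$ is bounded, then $\{z_n\}$ is bounded. Apply Theorem 3.1 with (3.8). □

### 3.2. Strong Convergence without Viscosity and the Sharp Threshold

The next algorithm is (1.2) with $\theta_n=0$, $\phi_n=\gamma_n$ and $b_n=c_n$. We allow the mapping to vary with $n$.

---

**Algorithm B: Modified general inertial Mann algorithm with large inertia**

**Initialization:** Take $t_0,t_1\in\mathcal H$, $\gamma_n\ge0$, and $\delta_n\in(0,1)$ with $\delta_n\to0$ and $\sum\delta_n=\infty$. Put
$$c_n=\frac{1-\delta_n}{2(1+\gamma_{n+1})}.$$

**Iterative step:** For $n\ge1$, compute
$$\begin{cases}z_n=t_n+\gamma_n(t_n-t_{n-1}),\\ t_{n+1}=(1-2c_n)t_n+c_nz_n+c_nS_nz_n.\end{cases} \tag{3.18}$$

---

**Theorem 3.2.** *Let $\{S_n\}$ be nonexpansive mappings with $\Gamma=\bigcap_nF(S_n)\ne\emptyset$ that satisfy condition (Z). If (1.4) holds, then in Algorithm B the sequence $\{t_n\}$ converges strongly to some $u\in\mathcal H$, and $\{z_n\}$ converges strongly to $P_\Gamma u$.*

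*Proof.* Put $T_n=(I+S_n)/2$ and $\mu_n=1/(1+\gamma_{n+1})$. The definition of $z_{n+1}$ alone gives
$$t_{n+1}=(1-\mu_n)t_n+\mu_nz_{n+1}. \tag{3.19}$$
Since $t_{n+1}-t_n=\mu_n(1-\delta_n)(T_nz_n-t_n)$, it follows that
$$z_{n+1}=\delta_nt_n+(1-\delta_n)T_nz_n. \tag{3.20}$$
By these two formulas, a closed ball centered in $\Gamma$ that contains $t_n$ and $z_n$ also contains $t_{n+1}$ and $z_{n+1}$. So both sequences are bounded. Now (3.19) and (1.4) give $\sum\|t_{n+1}-t_n\|<\infty$, and $t_n$ converges to some $u$.

Let $q=P_\Gamma u$ and $A_n=\|z_n-q\|^2$. The parallelogram law gives
$$\|T_nz_n-q\|^2\le A_n-\tfrac14\|S_nz_n-z_n\|^2.$$
From (3.20) we then obtain
$$\tfrac14(1-\delta_n)\|S_nz_n-z_n\|^2\le A_n-A_{n+1}+\delta_n\|t_n-q\|^2 \tag{3.21}$$
and
$$A_{n+1}\le(1-\delta_n)A_n+2\delta_n\langle t_n-q,z_{n+1}-q\rangle. \tag{3.22}$$

Suppose that $\liminf_k(A_{n_k+1}-A_{n_k})\ge0$. Then $S_{n_k}z_{n_k}-z_{n_k}\to0$ by (3.21), and $z_{n_k+1}-z_{n_k}\to0$ by (3.20). By (Z), all weak cluster points of $\{z_{n_k+1}\}$ lie in $\Gamma$. Since $t_n\to u$ and $\langle u-q,y-q\rangle\le0$ for $y\in\Gamma$, we get
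$$\limsup_k\langle t_{n_k}-q,z_{n_k+1}-q\rangle\le0.$$
Lemma 2.1, applied to (3.22), gives $z_n\to q$. □

**Theorem 3.3.** *Let $\dim\mathcal H=\infty$ and $\{\gamma_n\}\subset[0,\infty)$. The following are equivalent.*

(a) $\sum_n1/(1+\gamma_n)<\infty$.

(b) *There are sequences $\theta_n,\phi_n\ge0$ and convex weights $a_n,b_n,c_n$ such that, for every nonexpansive $S$ with $F(S)\ne\emptyset$ and all $t_0,t_1$, the sequence $\{z_n\}$ in (1.2) converges strongly to a point of $F(S)$.*

(c) *There are such parameters for which this conclusion holds for every half-space average $S$, with $t_0=t_1=0$.*

*Proof.* Theorem 3.2 with $S_n=S$ shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (c) holds and (a) fails. Identity (3.19) is valid for every instance of (1.2). By Lemma 2.2, for every half-space average the sequences $\{z_n\}$ and $\{t_n\}$ then converge strongly to the same fixed point. This contradicts Theorem 3.1. □

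**Remark.**

(1) The point $u$ in Theorem 3.2 need not be a fixed point. Under (1.4), the sequence $\{t_n\}$ acts as an anchor, and $\{z_n\}$ is the output of the method.

(2) The mapping in Theorem 3.1 has to depend on the parameters. To see this, fix a nonexpansive $S$ with $F(S)\neq\emptyset$ and the starting points. Run Algorithm B with $\gamma_n=2^n$, except that $\gamma_n=0$ at times $2\le n_1<n_2<\cdots$ chosen as follows.

With only the first $j-1$ exceptions, Theorem 3.2 gives $z_n\to q_j\in F(S)$. Choose $n_j$ with $\|z_{n_j}-q_j\|\le1/j$. By (3.19) and (3.20), setting $\gamma_{n_j}=0$ leaves $z_{n_j}$ unchanged and makes $t_{n_j}=z_{n_j}$. Both sequences then stay within $1/j$ of $q_j$. So for this particular $S$ both converge strongly to a fixed point, although (1.4) fails.

## 4. Applications

In this section $\mathcal H$ is infinite-dimensional, and all parameters are fixed in advance.

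### 4.1. Convex Minimization with Momentum

For a smooth convex function $g$, consider
$$t_{n+1}=t_n+\Omega_n(t_n-t_{n-1})-\tau_n\nabla g\big(t_n+\gamma_n(t_n-t_{n-1})\big),\qquad t_0=t_1=0. \tag{4.23}$$

**Theorem 4.4.** *Let $L>0$ and $\Omega_n,\tau_n,\gamma_n\ge0$. Suppose that $\{\gamma_n\}$ is bounded and that $\tau_n\gamma_n\le\Lambda\Omega_n$ for some $\Lambda>0$ and all $n$. Then there is a convex function $g$ with $L$-Lipschitz gradient and a minimizer for which (4.23) does not converge strongly to a minimizer.*

*Proof.* Apply Theorem 3.1 with $c_n=\tau_n/\Lambda$, $\kappa_n=1$ and $\bar\epsilon=\min\{1,\Lambda L\}$, and put $g=g_S/\Lambda$. Then (4.23) is (3.7). Since $\{\gamma_n\}$ is bounded, strong convergence of $\{t_n\}$ to a minimizer would exclude both alternatives of Theorem 3.1. □

This covers the inertial gradient projection method [11, Algorithm 4], already when the feasible set is $\mathcal H$. Taking $\gamma_n=0$ covers gradient descent and the heavy ball method with arbitrary nonnegative, possibly unbounded, step sizes and momenta.

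### 4.2. Halpern's Iteration with Moving Anchors or Restarts

Let $\delta_n,\zeta_n,\mu_n\in[0,1]$ and $u_1=z_1=0$, and consider
$$\begin{cases}z_{n+1}=\delta_nu_n+(1-\delta_n)\big((1-\zeta_n)z_n+\zeta_nSz_n\big),\\ u_{n+1}=(1-\mu_n)u_n+\mu_nz_{n+1}.\end{cases} \tag{4.24}$$

**Theorem 4.5.** *If $\sum\mu_n=\infty$, there is a half-space average $S$ for which $\{z_n\}$ in (4.24) does not converge strongly to a fixed point.*

*Proof.* Put $t_n=u_n$, $d_1=0$ and $d_{n+1}=z_{n+1}-u_n$. Then (4.24) is (3.7) with
$$\gamma_1=0,\quad\gamma_{n+1}=1-\mu_n,\quad\kappa_n=\mu_n,\quad\Omega_n=(1-\delta_n)\gamma_n,\quad c_n=(1-\delta_n)\zeta_n,$$
and $c_n\gamma_n\le\Omega_n$. Take $S$ from Theorem 3.1. If $z_n\to q\in F(S)$, then $t_n\to q$ by Lemma 2.2, which is a contradiction. □

Restarting Halpern's iteration means taking $\mu_n=1$ at the restart times and $\mu_n=0$ otherwise. Hence every prescribed infinite set of restarts, however sparse, destroys the guarantee of strong convergence.

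### 4.3. The Fast Krasnosel'skiĭ–Mann Algorithm

For $\alpha>2$, Boţ and Nguyen [7] proved weak convergence and a residual rate $o(1/k)$ for
$$x_{k+1}=x_k+\frac{\alpha}{2(k+\alpha)}(Sx_k-x_k)+\frac{k}{k+\alpha}(Sx_k-Sx_{k-1}),\qquad k\ge1. \tag{4.25}$$
Here their step size has been absorbed into the nonexpansive mapping $S$.

**Theorem 4.6.** *For every $\alpha>2$ there are a half-space average $S$ and starting points $x_0,x_1$ for which (4.25) does not converge strongly to a fixed point.*

*Proof.* Index (4.24) from $k=0$, write $x_k$ for $z_k$, and take
$$\zeta_k=1,\qquad\delta_k=\frac{\alpha}{2(k+\alpha)},\qquad\mu_k=\frac{\alpha-2}{2k+\alpha}.$$
Then
$$2(k+\alpha)x_{k+1}=\alpha u_k+(2k+\alpha)Sx_k,\qquad\alpha(u_{k+1}-u_k)=(\alpha-2)(Sx_k-x_{k+1}).$$
Subtract the first identity at $k-1$ from the same identity at $k$, and use the second. This gives
$$2(k+\alpha)x_{k+1}=(2k+\alpha)(x_k+Sx_k)-2kSx_{k-1},$$
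which is (4.25). Since $\sum\mu_k=\infty$, Theorem 4.5 applies. □

## 5. Conclusions

In infinite dimensions, no prescribed nonnegative parameters with bounded $\{\gamma_n\}$ make the modified general inertial Mann algorithm converge strongly to a fixed point for every nonexpansive mapping that has one. For unrestricted $\gamma_n\ge0$, the extrapolated points can be given this guarantee exactly when $\sum1/(1+\gamma_n)<\infty$. All the counterexamples are gradient steps for smooth convex functions.

The negative results do not cover negative inertia or parameters computed from the iterates. We also leave open whether the alternative that $\{z_n\}$ is unbounded can be removed from Theorem 3.1. That alternative does not affect Corollary 3.1, Theorem 3.3 or the applications.

## References

[1] Alcala, J. K.; Chow, Y. T.; Sunkula, M. Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359.

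[2] Aoyama, K.; Kimura, Y. Viscosity approximation methods with a sequence of contractions. *Cubo* **16** (2014), 9–20.

[3] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **28** (1978), 369–376.

[4] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[5] Bauschke, H. H.; Matoušková, E.; Reich, S. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.* **56** (2004), 715–738.

[6] Bauschke, H. H.; Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.

[7] Boţ, R. I.; Nguyen, D.-K. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.* **61** (2023), 2813–2843.

[8] Cortild, D.; Peypouquet, J. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *J. Optim. Theory Appl.* (2025), doi:10.1007/s10957-024-02600-5.

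[9] Dong, Q. L.; Cho, Y. J.; Rassias, T. M. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In *Applications of Nonlinear Analysis*, Springer, 2018, 175–191.

[10] *FISTA converges only weakly.* Preprint, arXiv:2612.10287.

[11] Gebregiorgis, S.; Kumam, P.; Seangwattana, T. Modified general inertial Mann and general inertial viscosity algorithms for fixed point and common fixed point problems with applications. *Carpathian J. Math.* **40** (2024), no. 2, 275–291.

[12] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[13] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[14] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[15] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

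[16] Ma, J.; Zhang, J. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[17] Mann, W. R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[18] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[19] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[20] Tran-Dinh, Q. From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems. *Comput. Optim. Appl.* **87** (2024), 181–218.

[21] Xu, H. K. Averaged mappings and the gradient-projection algorithm. *J. Optim. Theory Appl.* **150** (2011), 360–378.
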